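# A Dual Approach to Wasserstein-Robust Counterfactuals under Independence Restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gu and Russell (2023) give a dual formula for bounds on a scalar counterfactual when the latent variables are restricted by finitely many moments and a Wasserstein constraint. We extend their theorem to two kinds of restriction that it does not cover. The first is full independence between the latent variables and arbitrarily distributed covariates, for which we obtain an exact dual. The second is independence, and possibly equality in distribution, between blocks of latent variables, which makes the problem nonconvex. Here we introduce a dual of order $k$, in which the multipliers for one copy of the latent variables depend on the other copies. Every order gives valid bounds, and the limit is sharp. In semialgebraic models with finitely many outcomes and bounded multipliers, the duality gap is $O(k^{-1/2})$ in every dimension, and this rate cannot be improved. The proof shows that the transport potentials of such models form a Donsker class. It also yields finite-dimensional sample duals.

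Keywords: Counterfactuals, Independence Restrictions, Partial Identification, Wasserstein Distance

## 1 Introduction

Structural models commonly assume that their latent variables have a parametric distribution, are independent of the covariates, and are independent of one another. The first assumption is often made for convenience, while the other two supply much of the identifying power. A researcher may therefore wish to relax the first and keep the others.

Gu and Russell (2023), henceforth GR, relax the parametric assumption by duality. Their Theorems 2.1–2.3 write the bounds on a counterfactual as an average of local problems, maximized over multipliers. The theorems allow finitely many unconditional moments and a Wasserstein constraint. Independence from a covariate with infinite support is an infinite family of restrictions, and independence between latent variables is not convex, so neither is covered. Their Wasserstein result also needs the joint distribution of the data and an unobserved baseline vector.

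This paper proves a duality theorem that allows both kinds of independence (Theorem 2.1). The observed variables may have arbitrary distributions, the baseline may be unbounded, and no coupling of the baseline with the data is required. When only independence from the covariates is imposed, ordinary multipliers give the sharp bounds. When the latent variables must also be independent of one another, ordinary multipliers leave a gap. We close it by giving the local problem $k$ copies of the latent variables and letting the multipliers for each copy depend on the remaining copies.

We then determine how fast the gap closes (Theorem 2.2). One might expect the rate $k^{-1/d}$, at which $k$ draws approximate a $d$-dimensional baseline in Wasserstein distance, and for general models the gap can be that large. For semialgebraic models with finitely many outcomes, a class that includes multinomial choice, entry games and network formation, the gap with bounded multipliers is $O(k^{-1/2})$ in every dimension. An explicit choice of multipliers achieves this rate, and an example shows that no choice does better.

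Finally, we construct finite-dimensional sample duals. Apart from the first-stage error in the choice probabilities, their error has the parametric rate. These are approximation results: the constants depend on the model, the local problems are generally nonconvex, and we make no claim about running time.

### 1.1 Relevant Literature

Dual characterizations under support and moment restrictions go back to Ekeland et al. (2010) and Beresteanu et al. (2011). Li (2026) determines what they characterize when integrable boundedness fails. It is known that optimizing over the coupling with the baseline leads to an optimal transport problem (see Galichon and Henry (2026)), and we claim no novelty for that special case. Duality over a Wasserstein ball alone is treated by Blanchet and Murthy (2019).

With exogenous covariates, Galichon and Henry (2011) and Chesher and Rosen (2017) characterize whether a given latent distribution is compatible with the data. Our Lemma S.2.1 is a statement of this kind. Gu et al. (2022), Tebaldi et al. (2023) and Christensen and Connault (2023) optimize over the latent distribution when the covariates are discrete. Botosaru et al. (2024) use separating hyperplanes in the space of observable distributions, and Costa and Gunsilius (2026) use entropic transport over response functions. The convex part of Theorem 2.1 is close in spirit to these papers. Our main additions are the nonconvex part and its rate.

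The idea of enforcing independence through many copies comes from the inflation technique (Navascués and Wolfe (2020)) and from de Finetti hierarchies (Brandão and Harrow (2017), Berta et al. (2022)), which are formulated for finite alphabets or finite-dimensional systems. The closest Wasserstein result is by Kharitenko et al. (2025). They bound an expectation under an i.i.d. product distribution by lifted convex relaxations, and prove convergence under additional conditions. Our problem also contains data, support restrictions and moment conditions, and we need no convexity or concavity of the objective. Our multipliers adapt the online-to-batch conversion of Cesa-Bianchi et al. (2004).

Lee and Raginsky (2018) obtain parametric rates for Wasserstein-robust objectives from the sup-norm entropy of the loss class. Our losses are mixtures of indicators, whose sup-norm entropy is infinite. We instead combine a discrepancy theorem of Matoušek et al. (1993) with the sign-counting method of Goldberg and Jerrum (1995).

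## 2 Methodology

### 2.1 Main Assumptions and Examples

The researcher observes $(Y,Z)\sim P$, with values in Polish spaces $\mathcal Y$ and $\mathcal Z$. The vector $Z$ holds the covariates that are assumed exogenous, and $Y$ holds all other observed variables. The latent vector $U=(U_1,\dots,U_r)\in\mathbb R^d$ is divided into $r$ blocks.

Let $X_0\in\mathbb R$ be the realized value of the counterfactual function, let $X_1\in\mathbb R^{d_m}$ be the realized value of the moment functions, and write $X=(X_0,X_1)$. At a parameter $\theta\in\Theta$, the model requires
$$(Y,X)\in\mathcal X(Z,U,\theta)\ \text{ a.s.},\qquad \mathbb E[X_1]=0, \tag{2.1}$$
where $\mathcal X$ is a known multifunction. Fix $q\ge1$, put $c(u,v)=\|u-v\|_q^q$, and let $W_q$ be the associated Wasserstein distance. We write $Pf$ for $\int f\,dP$.

**Assumption 2.1.** *For each $\theta$, the graph of $\mathcal X(\cdot,\cdot,\theta)$ is closed. On this graph $\|x\|_\infty\le b(y,z)+\omega(u)$, where $b\ge1$ and $\omega\ge0$ are continuous, $Pb<\infty$, and $\omega(u)=o(\|u\|^q)$ as $\|u\|\to\infty$. The functions $b$ and $\omega$ may depend on $\theta$.*

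**Assumption 2.2.** *Block $j$ has a known radius $\rho_j\in[0,\infty)$ and a known baseline $Q_j$ with finite $q$th moment. The blocks are partitioned into types, and blocks of one type share their dimension, radius and baseline. Furthermore:*

*(i) $Z,U_1,\dots,U_r$ are mutually independent;*

*(ii) blocks of the same type have the same distribution;*

*(iii) the distribution $\nu_j$ of $U_j$ satisfies $W_q(\nu_j,Q_j)\le\rho_j$.*

We call a product $\nu=\nu_1\otimes\dots\otimes\nu_r$ *structured* if its factors agree within each type. If $r=1$ and $Z$ is constant, then (i) and (ii) impose nothing.

**Remark 2.1.** In the notation of GR, the graph of $\mathcal X$ consists of the points $(z,u,y,\varphi,m)$ generated by $u\in\mathcal U(y,z,\theta)$ and $y^\star\in\mathcal Y^\star(z,u,\theta)$. Latent variables that are not subject to Assumption 2.2 are projected out, and the closure is then taken, as in their equation (2.3). Exact duality requires some such closure. For instance, the restrictions $U\in(0,1)$ and $\mathbb E[U]=0$ are incompatible, but no multiplier detects this.

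**Example 1** (Entry Game)**.** Let $\mathcal X(z,u,\theta)$ contain the pairs $(y,x_0)$ for which $y\in\{0,1\}^d$ satisfies
$$(2y_j-1)\Big(z_j^\top\beta+\delta\sum_{l\ne j}y_l-u_j\Big)\ge0\quad\text{for all }j,$$
and $x_0=y_1^\star$ for some $y^\star$ satisfying the same inequalities at counterfactual covariates $\check z$, a linear function of $z$. With $r=1$ the shocks are exogenous but may be correlated across players. With $r=d$ they are also mutually independent, and with a single type they are i.i.d. Equilibrium selection is unrestricted in each case.

**Example 2** (Binary Choice)**.** Let $Y=1\{U\le Z\}$ and $X_0=1\{U\le1/2\}$, with ties resolved arbitrarily. Suppose that $Z$ and the baseline are uniform on $[0,1]$, that $\rho=1$, and that $P(Y=1\mid Z)=Z$. Without independence the bounds on $\mathbb E[X_0]$ are $[1/8,7/8]$. With independence they collapse to $1/2$.

### 2.2 Identification Results

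**Definition 2.1.** *The set $\Phi^*(\theta)$ consists of the values $\mathbb E[X_0]$ over all distributions of $(Y,Z,U,X)$ that satisfy $(Y,Z)\sim P$, (2.1) and Assumption 2.2. The identified set is $\Phi^*=\bigcup_\theta\Phi^*(\theta)$.*

Let $L(\theta)=\inf\Phi^*(\theta)$, with $\inf\varnothing=+\infty$. The lower endpoint of the closed convex hull of $\Phi^*$ is $\varphi_{\ell b}=\inf_\theta L(\theta)$. The upper endpoint follows by changing the sign of $X_0$. We often omit $\theta$ from the notation.

#### Step 1: Dualizing Independence from the Covariates

A *multiplier* is a triple $\eta=(a,\lambda,\mu)$, where $\lambda\in\mathbb R^{d_m}$, $\mu\in\mathbb R_+^r$, and $a$ is a Borel function on $\mathcal Y\times\mathcal Z$ with $a/b$ bounded. Define
$$h(z,u;a,\lambda)=\inf_{(y,x)\in\mathcal X(z,u,\theta)}\{x_0+\langle\lambda,x_1\rangle-a(y,z)\},$$
$$H_{a,\lambda}(u)=Pa+\int h(z,u;a,\lambda)\,P_Z(dz),$$
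$$\mathcal L_\eta(u,v)=H_{a,\lambda}(u)+\sum_{j=1}^r\mu_j\big(c(u_j,v_j)-\rho_j^q\big).$$
The function $a$ prices departures from the observed distribution. Exogeneity enters through the order of operations: $z$ is integrated out before $u$ is chosen.

To avoid measurability qualifications, integrals in the dual are inner integrals, that is, suprema over integrable minorants. We set $\infty-\infty=-\infty$.

#### Step 2: Dualizing Independence between Blocks

Fix $k\ge r$ and consider an array with $k$ rows and one column for each type. Write $(u_j^l,V_j^l)$ for the entry in row $l$ and in the column of block $j$. The baseline draws $V_j^l\sim Q_j$ are independent across entries, and the $u_j^l$ are choice variables. Let $I_k$ be the set of tuples $\mathbf i=(i_1,\dots,i_r)$ of distinct rows. Each tuple assembles the vectors
$$u^{\mathbf i}=(u_1^{i_1},\dots,u_r^{i_r}),\qquad V^{\mathbf i}=(V_1^{i_1},\dots,V_r^{i_r}).$$

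**Definition 2.2.** *A leave-out rule assigns to each $\mathbf i\in I_k$ a multiplier $\eta_{\mathbf i}$ that depends only on the rows outside $\mathbf i$. The dependence is Borel, jointly with $(y,z)$, and $a/b$, $\lambda$ and $\mu$ are bounded uniformly over arrays. The dual of order $k$ is*
$$D_k(\theta)=\sup_{\text{rules}}\ \mathbb E\Big[\inf_{(u_j^l)}\ \frac1{|I_k|}\sum_{\mathbf i\in I_k}\mathcal L_{\eta_{\mathbf i}}(u^{\mathbf i},V^{\mathbf i})\Big]. \tag{2.2}$$

As in GR, the dual is an average of local problems. When the rows are independent copies from a feasible model, each multiplier is independent of the term it multiplies, so the bound is valid. When the array violates a constraint on average, the other rows reveal the violation, and the multiplier can respond to it.

**Theorem 2.1.** *Suppose Assumptions 2.1 and 2.2 hold. Then for every $\theta\in\Theta$:*

*(i) $D_k(\theta)\le L(\theta)$ for all $k\ge r$;*

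*(ii) $D_k(\theta)\to L(\theta)$ as $k\to\infty$, including when $L(\theta)=+\infty$;*

*(iii) if $r=1$, the first order is exact:*
$$L(\theta)=\sup_{a,\lambda,\mu}\Big\{Pa-\mu\rho^q+\int\inf_u\Big[\mu c(u,v)+\int h(z,u;a,\lambda)\,P_Z(dz)\Big]Q(dv)\Big\}. \tag{2.3}$$

*Consequently $\varphi_{\ell b}=\inf_{\theta\in\Theta}\sup_kD_k(\theta)$.*

Since the dual diverges at parameters that are incompatible with the data, the identified set for $\theta$ need not be computed first.

**Example 2** (Binary Choice, Cont'd)**.** Take $\mu=0$ and $a(y,z)=\Lambda y\,1\{1/2-1/\Lambda<z<1/2\}$, with $\Lambda\ge2$. Then $H_{a,\lambda}(u)\ge Pa=1/2-1/(2\Lambda)$ for every $u$, so (2.3) recovers the value $1/2$.

**Remark 2.2.** If $r=1$ and $\omega$ is bounded, the Wasserstein ball may be replaced by any convex, weakly compact set $\mathcal N$ of distributions. Then $L(\theta)=\sup_{a,\lambda}\inf_{\nu\in\mathcal N}\int H_{a,\lambda}\,d\nu$. This covers Kullback–Leibler neighborhoods, as used by Christensen and Connault (2023), in incomplete models with continuous covariates.

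### 2.3 The Size of the Duality Gap

A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities. A *semialgebraic family* consists of the sections $A_t=\{s:(s,t)\in A\}$ of one semialgebraic set $A$, with $t$ ranging over a semialgebraic set.

**Assumption 2.3.** *The set $\mathcal Y$ is finite and $q$ is rational. The sets $\mathcal Z$ and $\Theta$ and the joint graph of $\mathcal X$ are semialgebraic. Each $\mathcal X(z,u,\theta)$ is nonempty, and $\|x\|_\infty\le1$ on it.*

Under this assumption we take $b=1$ and $\omega=0$. Nonemptiness loses no generality: one can add an outcome that is always allowed with $x=0$ and is never observed. After rescaling, the assumption holds in the three examples of GR whenever the intervention and the moments are semialgebraic and the values $x$ are bounded.

As in Section 4 of GR, we now restrict the size of the multipliers. For $\Lambda\ge1$, let $D_{k,\Lambda}$ be (2.2) with $\|a\|_\infty,\|\lambda\|_\infty,\|\mu\|_\infty\le\Lambda$. The corresponding primal value is
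$$L_\Lambda(\theta;P,Q)=\inf_{\nu\text{ structured}}\Big\{\sup_{\|a\|_\infty,\|\lambda\|_\infty\le\Lambda}\int H_{a,\lambda}\,d\nu+\Lambda\sum_{j=1}^r\big(W_q^q(\nu_j,Q_j)-\rho_j^q\big)_+\Big\}. \tag{2.4}$$
In (2.4) independence is imposed exactly, and the other constraints are enforced by penalties of size $\Lambda$.

**Theorem 2.2.** *Suppose Assumptions 2.1–2.3 hold. There is a constant $C$, depending only on $\mathcal X$, the block structure and $q$, such that*
$$0\le L_\Lambda(\theta)-D_{k,\Lambda}(\theta)\le\frac{C\Lambda}{\sqrt k}$$
*for all $P$, all baselines and radii, all $\theta$, all $\Lambda\ge1$ and all $k\ge r$. Moreover, $L_\Lambda(\theta)\uparrow L(\theta)$ as $\Lambda\to\infty$.*

It follows that, when $L(\theta)$ is finite,
$$0\le L(\theta)-D_k(\theta)\le\inf_{\Lambda\ge1}\big\{L(\theta)-L_\Lambda(\theta)+C\Lambda k^{-1/2}\big\}.$$
The right side is $O(k^{-1/2})$ whenever some finite penalty is exact. The proof uses one explicit rule, so the supremum in (2.2) need not be searched.

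The main difficulty is that the local problem sees the baseline draws and can adapt to them. The next result shows that this gains little, although the empirical distribution of the draws can be as far as $k^{-1/d}$ from the baseline.

**Proposition 2.1.** *Let $\mathcal A$ be a semialgebraic family of open subsets of $\mathbb R^d$, and let $q\ge1$ be rational. Let $Q$ have a finite $q$th moment, and let $\hat Q$ be the empirical distribution of $k$ independent draws from $Q$. There is a random variable $\Delta$, with $\mathbb E\Delta\le C(\mathcal A,q)\,k^{-1/2}$, that has the following property. For every distribution $\nu'$ there is a distribution $\nu$ with*
$$W_q(\nu,Q)\le W_q(\nu',\hat Q),\qquad \nu(A)\le\nu'(A)+\Delta\quad\text{for all }A\in\mathcal A.$$
*The same holds with $Q$ and $\hat Q$ exchanged.*

The following examples show that the rate is optimal, that constant multipliers do not suffice, and that semialgebraicity cannot simply be dropped.

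**Proposition 2.2.** *Let $r=2$ and $q=1$.*

*(i) There is a model satisfying Assumptions 2.1–2.3 in which $L_1=L$ and $L-D_k\ge c_0k^{-1/2}$ for all $k\ge2$, where $c_0>0$. In this model, constant rules leave a gap of at least $1/4$ for every $k$.*

*(ii) For every dimension $d_1$ of the first block, there is a model satisfying all the assumptions except semialgebraicity in which $L_1=L$ and $L-D_k\ge c_0k^{-1/d_1}$ for all $k\ge 2$, where $c_0>0$.*

### 2.4 Comparison to Gu and Russell (2023)

To recover Theorem 2.2 of GR, place all observed variables in $Y$, give their countable support the discrete topology, and project out the latent variables as in Remark 2.1. Their integrable boundedness condition supplies $b$. Let $h_\lambda(y)$ be the value of their local problem. Then (2.3) becomes
$$\sup_{a,\lambda}\Big\{Pa+\inf_y[h_\lambda(y)-a(y)]\Big\}=\sup_\lambda Ph_\lambda,$$
which is their dual.

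If instead the latent vector is kept in $U$ and $Z$ is constant, (2.3) gives the sharp bound over the Wasserstein ball. It does not involve the unobserved vector $U'$ of their Theorem 2.3. It also allows a normal baseline, whereas their Assumption S.2.1 forces the latent support to be bounded.

A nonconstant $Z$ and $r\ge2$ are the new cases. In their application, a baseline with independent coordinates imposes independent shocks only at radius zero. Theorem 2.1 imposes independence at every radius.

## 3 Estimation

Suppose Assumption 2.3 holds and $(Y_i,Z_i)_{i\le n}$ is an i.i.d. sample. Let $p(z)$ be the vector of outcome probabilities given $Z=z$, and let $\hat p$ be any estimator of $p$ with values in the simplex. Let $\hat P$ combine $\hat p$ with the empirical distribution of the covariates. Let $\hat Q$ consist of the empirical distributions of $k$ simulated draws for each type. We estimate the lower bound by
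$$\hat\varphi_{\ell b}=\inf_{\theta\in\Theta}L_\Lambda(\theta;\hat P,\hat Q).$$

The function $h(z,u;a,\lambda)$ depends on $a$ only through the vector $\alpha=a(\cdot,z)$, so we also write it as $h(z,u;\alpha,\lambda)$. For $r=1$, the minimax theorem gives
$$\hat\varphi_{\ell b}=\inf_\theta\ \max_{\alpha_1,\dots,\alpha_n,\lambda,\mu}\Big\{\frac1n\sum_{i=1}^n\langle\alpha_i,\hat p(Z_i)\rangle-\mu\rho^q+\frac1k\sum_{l=1}^k\inf_u\Big[\mu c(u,V^l)+\frac1n\sum_{i=1}^nh(Z_i,u;\alpha_i,\lambda)\Big]\Big\},$$
where $\mu\ge0$ and all multipliers are bounded by $\Lambda$. This program has the three layers found in GR: local problems, a finite-dimensional concave middle problem, and an outer problem in $\theta$. It requires no matching of draws to observations.

For $r\ge2$, the multipliers at $\hat P$ are again finite-dimensional. The explicit rule behind Theorem 2.2 approximates $L_\Lambda(\theta;\hat P,\hat Q)$ within $C\Lambda k^{-1/2}$.

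## 4 Consistency

Expectations in this section are outer expectations where necessary.

**Theorem 4.1.** *Suppose Assumptions 2.1–2.3 hold. With $C$ depending only on the quantities listed in Theorem 2.2,*
$$\mathbb E\sup_{\theta}\big|L_\Lambda(\theta;\hat P,\hat Q)-L_\Lambda(\theta;P,Q)\big|\le C\Lambda\big(n^{-1/2}+k^{-1/2}\big)+\frac\Lambda n\sum_{i=1}^n\mathbb E\|\hat p(Z_i)-p(Z_i)\|_1 .$$
*If $\Theta$ is compact and the joint graph of $\mathcal X$ is closed, then $\inf_\theta L_\Lambda(\theta;P,Q)\uparrow\varphi_{\ell b}$ as $\Lambda\to\infty$.*

In many models the first-stage error can be controlled without smoothness assumptions.

**Corollary 4.1.** *Suppose Assumptions 2.1–2.3 hold and $Y=g(Z,S)$, where $g$ is a known semialgebraic function and $S$ is a random vector independent of $Z$. There is a least squares estimator $\hat p$ such that, with $k=n$,*
$$\mathbb E\big|\hat\varphi_{\ell b}-\inf_\theta L_\Lambda(\theta;P,Q)\big|\le C\Lambda n^{-1/4},$$
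*where $C$ also depends on $g$. If $\Theta$ is compact, the joint graph is closed and $\Phi^*\ne\varnothing$, then $\hat\varphi_{\ell b}$ is consistent for $\varphi_{\ell b}$ whenever $\Lambda_n\to\infty$ and $\Lambda_n=o(n^{1/4})$.*

The vector $S$ may contain $U$, the true parameter, and an exogenous priority ordering that selects among equilibria. The exponent does not depend on the dimension of $Z$ or $U$.

## 5 Conclusion

This paper extends the dual characterization of Wasserstein-robust counterfactual bounds to models with independence restrictions. Independence from the covariates admits an exact dual of order one. Independence between latent variables calls for multipliers that depend on independent copies, and in semialgebraic models with bounded multipliers the gap closes at the optimal rate $k^{-1/2}$. We have not determined how quickly $L_\Lambda$ approaches $L$, which depends on the model and the data. Efficient algorithms for the local problems also remain to be developed.

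# Supplementary Material

## S.1 Background Material

The proofs use the following published results.

**(B1) Minimax** (Fan (1953)). Let $K$ be compact and convex, and let $T$ be convex. If $f:K\times T\to\mathbb R$ is convex and lower semicontinuous in its first argument and concave in its second, then $\min_K\sup_Tf=\sup_T\min_Kf$.

**(B2) Kantorovich duality** (Villani (2003), Theorem 1.3). Let $\gamma$ be a lower semicontinuous cost with values in $[0,\infty]$ on a product of Polish spaces. The optimal transport cost between $R$ and $R'$ equals the supremum of $Rf+R'f'$ over bounded continuous functions with $f(s)+f'(s')\le\gamma(s,s')$.

**(B3) Online gradient ascent** (Zinkevich (2003)). Let $K$ be a closed convex subset of a Hilbert space, with diameter at most $D$. Let $f_1,\dots,f_M$ be concave on $K$, with supergradients of norm at most $G$. Put $\epsilon=D/(G\sqrt M)$, and let $x_{s+1}$ be the projection on $K$ of $x_s+\epsilon g_s$, where $g_s$ is such a supergradient of $f_s$ at $x_s$. Then
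$$\frac1M\sum_sf_s(x_s)\ge\frac1M\sum_sf_s(x)-\frac{DG}{\sqrt M}\quad\text{for all }x\in K.$$
This follows by summing $\|x_{s+1}-x\|^2\le\|x_s-x\|^2+2\epsilon\langle g_s,x_s-x\rangle+\epsilon^2G^2$.

**(B4) Empirical processes** (van der Vaart and Wellner (1996), Theorems 2.6.7 and 2.14.1 and Proposition A.1.9). For a class of functions bounded by $2$, let $\mathcal H(\epsilon)$ be the logarithm of its $L_2(R)$ covering number, maximized over finitely supported distributions $R$.

- (a) If the subgraphs have VC dimension at most $V\ge1$, then $\mathcal H(\epsilon)\le CV\log(4/\epsilon)$ for $0<\epsilon<2$.
- (b) For a measurable class, the expected supremum of the difference between sample and population means, with $n$ observations, is at most $Cn^{-1/2}\int_0^2\sqrt{1+\mathcal H(\epsilon)}\,d\epsilon$.
- (c) The expectation of a convex function of a sum of vectors is no larger under sampling without replacement than with replacement. Hence the empirical distribution function of $s$ draws without replacement has expected uniform error at most $Cs^{-1/2}$.

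**(B5) Small approximations** (Matoušek et al. (1993)). Suppose that a family of subsets of a finite set induces at most $C_0s^D$ subsets on any $s$ points, where $D\ge2$. For each $\epsilon\in(0,1)$ there is a subset of at most $C\epsilon^{-2+1/(D+1)}$ points on which the relative frequency of every member of the family is within $\epsilon$ of its overall relative frequency. Here $C$ depends only on $C_0$ and $D$.

**(B6) Real algebraic geometry** (Basu et al. (2006), Chapters 5, 7 and 11). Projections of semialgebraic sets are semialgebraic. Consider $N$ polynomials of degree at most $D$.

- (a) If there are $K$ variables, the sets on which the polynomials have a given sign pattern have at most $(CDN)^K$ connected components in total, where $C$ is absolute.
- (b) Write the variables as $(s,t)$ with $s\in\mathbb R^e$. Then $e$ steps of cylindrical projection give at most $CN^{2^e}$ polynomials in $t$, of degree at most $C$, where $C$ depends only on $D$ and $e$. On any connected semialgebraic set of $t$ where these have constant signs, the collection of sign patterns attained by the original polynomials as $s$ varies is constant.

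## S.2 Proofs

### S.2.1 Proofs of the Results in the Main Text

Let $\Pi$ be the set of tuples $\pi=(\pi_1,\dots,\pi_r)$, where $\pi_j$ is a distribution of $(u_j,v_j)$ and the $\pi_j$ agree within types. Give $\Pi$ the weak topology. Let $\pi^\otimes$ be the product of the $\pi_j$, and let $\Pi(Q)$ be the subset of $\Pi$ with second marginals $Q_j$. Put
$$\zeta(v)=\sum_j\Big(\|v_j\|_q^q-\int\|\cdot\|_q^q\,dQ_j\Big),\qquad M=\lfloor k/r\rfloor .$$
For a function bounded by $G$, the average over $I_k$ differs from the average over all $k^r$ tuples by at most $r^2G/k$. We use this fact without further comment.

**Proof of Theorem 2.1.** *Part (i).* Take a distribution satisfying Definition 2.1, with $U\sim\nu$. Using a regular conditional distribution, define
$$\bar H_{a,\lambda}(u)=Pa+\mathbb E\big[X_0+\langle\lambda,X_1\rangle-a(Y,Z)\mid U=u\big].$$
Since $Z$ is independent of $U$, we have $H_{a,\lambda}\le\bar H_{a,\lambda}$ outside a $\nu$-null set that does not depend on the multiplier. Also $\int\bar H_{a,\lambda}\,d\nu=\mathbb E[X_0]$ for every $(a,\lambda)$.

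Fill the array with independent entries drawn from optimal couplings of $\nu_j$ and $Q_j$. For any rule, the infimum in (2.2) is almost surely at most the objective at this array with $H$ replaced by $\bar H$. This majorant is integrable by Assumption 2.1.

Now condition on the rows outside $\mathbf i$. The multiplier $\eta_{\mathbf i}$ is then fixed, $u^{\mathbf i}$ has distribution $\nu$, and each transport cost has mean at most $\rho_j^q$. Each term of the majorant therefore has mean at most $\mathbb E[X_0]$, which proves (i).

*Part (ii).* Fix a real $t<L(\theta)$, and take $\eta_1,\dots,\eta_N$, $G_1,\dots,G_N$ and $\delta$ from Lemma S.2.2. For weights $w$ in the simplex, let $\eta(w)=\sum_lw_l\eta_l$. Concavity in the multiplier gives
$$\mathcal L_{\eta(w)}+\zeta\ge\sum_lw_lG_l. \tag{S.2.1}$$

Along the random tuples $\mathbf i_1,\dots,\mathbf i_M$ of Lemma S.2.3, run (B3) on the simplex with the linear payoffs $w\mapsto\sum_lw_lG_l(u^{\mathbf i_s},V^{\mathbf i_s})$. Let $\hat\pi\in\Pi$ consist of the empirical distributions of the columns. The leave-out rule given by Lemma S.2.3 satisfies, for every array,
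$$\frac1{|I_k|}\sum_{\mathbf i}\big[\mathcal L_{\eta_{\mathbf i}}(u^{\mathbf i},V^{\mathbf i})+\zeta(V^{\mathbf i})\big]\ge\max_l\hat\pi^\otimes G_l-Ck^{-1/2},$$
where $C$ does not depend on the array or on $k$.

The maximum on the right is bounded below by a constant. It exceeds $t$ whenever the empirical distributions of the baseline draws are within $\delta$ of the baselines. This event depends only on the draws, and its probability tends to one. Since each $\zeta(V^{\mathbf i})$ has mean zero, $\liminf_kD_k(\theta)\ge t$. Together with (i), this proves (ii).

*Part (iii).* If $r=1$, the set $\{(\pi G_l)_{l\le N}:\pi\in\Pi(Q)\}$ is convex and disjoint from $(-\infty,t]^N$. Separation gives weights $w$ such that $G=\sum_lw_lG_l$ satisfies $\pi G\ge t$ on $\Pi(Q)$.

Since $G$ is bounded and continuous, near-minimizers of $G(\cdot,v)$ can be chosen measurably from a countable dense set. Hence $\int\inf_uG(u,v)\,Q(dv)\ge t$. By (S.2.1), $D_1(\theta)\ge t$. ■

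**Proof of Remark 2.2.** The dual is at most $L(\theta)$ because $H\le\bar H$. For $t<L(\theta)$, Lemma S.2.1 and compactness give finitely many bounded continuous functions $g_l\le H_{a_l,\lambda_l}$ with $\max_l\nu g_l>t$ on $\mathcal N$. Separation, as in part (iii), gives a single mixture whose integral is at least $t$ on all of $\mathcal N$. ■

**Proof of Proposition 2.1.** For a finite convex combination $F$ of indicators of members of $\mathcal A$, and for $\mu\ge0$, put
$$\psi_{F,\mu}(v)=\inf_u\{F(u)+\mu c(u,v)\},\qquad\Delta=\sup_{F,\mu}|Q\psi_{F,\mu}-\hat Q\psi_{F,\mu}|.$$
The cost $c$ is semialgebraic because $q$ is rational. Lemma S.2.4 therefore gives $\mathbb E\Delta\le Ck^{-1/2}$.

Fix $\nu'$, and let $\rho=W_q(\nu',\hat Q)$. If $\rho=\infty$, take $\nu=\nu'$. Otherwise the ball $\mathcal B=\{\nu:W_q(\nu,Q)\le\rho\}$ is convex and weakly compact.

Each $F$ is lower semicontinuous. Apply Theorem 2.1(iii) to the model with no data and the closed graph $\{F(u)\le x_0\le1\}$. This gives
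$$\min_{\nu\in\mathcal B}\nu F=\sup_{\mu\ge0}\{Q\psi_{F,\mu}-\mu\rho^q\}\le\sup_{\mu\ge0}\{\hat Q\psi_{F,\mu}-\mu\rho^q\}+\Delta\le\nu'F+\Delta.$$
The last step integrates $\psi_{F,\mu}(v)\le F(u)+\mu c(u,v)$ against an optimal coupling of $\nu'$ and $\hat Q$.

By (B1), a single $\nu\in\mathcal B$ satisfies $\nu F\le\nu'F+\Delta$ for all $F$. The argument is symmetric in $Q$ and $\hat Q$. ■

**Proof of Theorem 2.2.** Put $B=2(d_m+2)\Lambda$. For multipliers bounded by $\Lambda$ we have $|h|\le B/2$, so $H_{a,\lambda}$ has oscillation at most $B$. The function $h$ is semialgebraic in $(z,u,\theta,\alpha,\lambda)$. It is lower semicontinuous in $u$, because the graph is closed and $(y,x)$ ranges over a compact set.

*Step 1: the first inequality and the limit in $\Lambda$.* Take a structured $\nu$ with finite $q$th moments, and fill the array from optimal couplings. Conditioning on the rows outside $\mathbf i$ bounds the mean of each term in (2.2) by the expression in braces in (2.4). Thus $D_{k,\Lambda}\le L_\Lambda$.

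The inequality $H\le\bar H$ gives $L_\Lambda\le L$, and $L_\Lambda$ is nondecreasing in $\Lambda$. For $t<L$, the finitely many multipliers of Lemma S.2.2 are bounded, since $b=1$. Once $\Lambda$ exceeds their size, that lemma applied to optimal couplings gives $L_\Lambda\ge t$. Hence $L_\Lambda\uparrow L$.

*Step 2: the multipliers $a$ and $\lambda$.* Fix an array, and use the random tuples of Lemma S.2.3. Expectations in Steps 2 and 3 refer only to these tuples.

Run (B3) in $L_2(P_Z;\mathbb R^{\mathcal Y})\times\mathbb R^{d_m}$, on the set where all coordinates are bounded by $\Lambda$, with payoffs $(a,\lambda)\mapsto H_{a,\lambda}(u^{\mathbf i_s})$. Let $(y^*(z),x^*(z))$ be the lexicographically first minimizer in $h$, and let $e_y$ denote a unit vector. Then
$$\Big(p(\cdot)-e_{y^*(\cdot)},\ \int x_1^*\,dP_Z\Big)$$
is a supergradient of norm at most $\sqrt{2+d_m}$. Projection is coordinatewise clipping, so the iterates are jointly Borel.

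Let $\hat\nu_j$ be the empirical distribution of $u_j^1,\dots,u_j^k$, and let $\hat\nu$ be the product of the $\hat\nu_j$. Since each $\mathbf i_s$ is uniform on $I_k$,
$$\mathbb E\,\frac1M\sum_sH_{a_s,\lambda_s}(u^{\mathbf i_s})\ge\sup_{\|a\|_\infty,\|\lambda\|_\infty\le\Lambda}\int H_{a,\lambda}\,d\hat\nu-C\Lambda k^{-1/2}. \tag{S.2.2}$$

*Step 3: the multiplier $\mu$.* The transport costs are unbounded, so we treat them separately. Fix a block $j$, and write
$$c^l=c(u_j^l,V_j^l),\qquad\ell(\mu,c)=\min\{\mu c,B\}-\mu\rho_j^q,\qquad S_j=\max_{0\le\mu\le\Lambda}\frac1k\sum_l\ell(\mu,c^l).$$
The costs $c_1,\dots,c_M$ that block $j$ meets along the tuples are a sample without replacement from $c^1,\dots,c^k$. Put $\mu_{j,1}=0$. For $s\ge2$, let $\mu_{j,s}$ be the smallest maximizer of $\sum_{s'<s}\ell(\mu,c_{s'})$ on $[0,\Lambda]$.

Let $F$, $F_s$ and $F_s'$ be the empirical distribution functions of all $k$ costs, of the first $s-1$ sampled costs, and of the remaining $k-s+1$ costs. Given the rows that produced $c_1,\dots,c_{s-1}$, the next cost has distribution $F_s'$.

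Each $\ell(\mu,\cdot)$ is monotone with oscillation at most $B$. Its integrals under two distribution functions therefore differ by at most $B$ times their uniform distance. Comparing $F_s'$ with $F$, then $F$ with $F_s$, and then $F_s$ with $F$, we obtain for $s\ge2$
$$\mathbb E\,\ell(\mu_{j,s},c_s)\ge S_j-B\,\mathbb E\big[\|F_s'-F\|_\infty+2\|F_s-F\|_\infty\big].$$
For $s=1$ the left side is zero and $S_j\le B$. Averaging over $s$ and using (B4)(c) gives
$$\mathbb E\,\frac1M\sum_s\mu_{j,s}(c_s-\rho_j^q)\ge S_j-C\Lambda k^{-1/2}. \tag{S.2.3}$$

*Step 4: removing the truncation.* Since $\min\{\mu c,B\}=\min_{\sigma\in[0,1]}\{(1-\sigma)\mu c+\sigma B\}$, (B1) gives
$$S_j=\min_{\sigma\in[0,1]^k}\Big\{B\bar\sigma+\Lambda\Big(\frac1k\sum_l(1-\sigma_l)c^l-\rho_j^q\Big)_+\Big\},$$
where $\bar\sigma$ is the mean of the $\sigma_l$. Choose a minimizer, the same for all blocks of one type, and call its mean $\bar\sigma_j$. Put
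$$\nu_j'=\frac1k\sum_l\big[(1-\sigma_l)\delta_{u_j^l}+\sigma_l\delta_{V_j^l}\big].$$
Let $\hat Q_j$ be the empirical distribution of the $V_j^l$. Then $W_q^q(\nu_j',\hat Q_j)\le k^{-1}\sum_l(1-\sigma_l)c^l$.

Replacing $\hat\nu$ by the structured product of the $\nu_j'$ changes $\int H_{a,\lambda}\,d\hat\nu$ by at most $B\sum_j\bar\sigma_j$. Now add (S.2.2) and the inequalities (S.2.3), and apply Lemma S.2.3. The resulting rule is bounded by $\Lambda$ and satisfies, for every array,
$$\frac1{|I_k|}\sum_{\mathbf i}\mathcal L_{\eta_{\mathbf i}}(u^{\mathbf i},V^{\mathbf i})\ge L_\Lambda(\theta;P,\hat Q)-C\Lambda k^{-1/2}. \tag{S.2.4}$$

*Step 5: returning to the true baseline.* For block $j$, consider the sets $\{u_j:h(z,u;\alpha,\lambda)>\tau\}$, indexed by $(z,u_{-j},\theta,\alpha,\lambda,\tau)$. They form a semialgebraic family of open sets. Apply Proposition 2.1 to the union of these families over the blocks of each type, and denote the resulting variables by $\Delta_j$.

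Given any structured $\nu'$, we obtain a structured $\nu$ with $W_q(\nu_j,Q_j)\le W_q(\nu_j',\hat Q_j)$ for every $j$. Integrating over $\tau\in[-B/2,B/2]$ shows that
$$\int h\,d\nu_j\le\int h\,d\nu_j'+B\Delta_j$$
for all values of the other arguments of $h$. Replacing one factor at a time gives $\int H_{a,\lambda}\,d\nu\le\int H_{a,\lambda}\,d\nu'+B\sum_j\Delta_j$.

The argument is symmetric in $Q$ and $\hat Q$, and it does not involve the distribution of the data. Hence, for every data distribution $P'$ and every $\theta$,
$$|L_\Lambda(\theta;P',\hat Q)-L_\Lambda(\theta;P',Q)|\le B\sum_j\Delta_j. \tag{S.2.5}$$
Combine (S.2.4) with (S.2.5), minimize over the array, and take expectations over the draws. ■

**Proof of Proposition 2.2.** In both examples $\mathcal Y$, $\mathcal Z$ and $\Theta$ are singletons, there are no moment conditions, and the two blocks have different types.

*Part (i).* Let both baselines be uniform on $[-1/2,1/2]$, and let both radii be $1/2$. Put $X_0=-\chi(U_1)\chi(U_2)$, where $\chi$ clips to $[-1,1]$.

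The means $m_j=\nu_j\chi$ satisfy $|m_j|\le\min\{1,W_1(\nu_j,Q_j)\}$. Also $|m_1m_2|\le1/4+\sum_j(|m_j|-1/2)_+$. Thus $L_1\ge-1/4$. Shifting both baselines by $1/2$ attains this value, so $L_1=L=-1/4$.

Let $\bar V_j$ be the column means of the draws, and let $\sigma$ be the sign of $\bar V_1+\bar V_2$. Choose $u_j^l=V_j^l+\sigma/2$. Every transport cost equals $1/2$, so all multiplier terms vanish under every rule. Expanding the product gives
$$D_k\le-\tfrac14-\tfrac12\,\mathbb E|\bar V_1+\bar V_2|\le-\tfrac14-c_0k^{-1/2}.$$

Under a constant rule, the arrays $u=V$ and $u\equiv1$ have expected objectives $-(\mu_1+\mu_2)/2$ and $-1+(\mu_1+\mu_2)/2$. One of these is at most $-1/2$.

*Part (ii).* Let $Q_1$ be uniform on $[0,1]^{d_1}$ with $\rho_1=0$, and let $Q_2=\delta_0$ on $\mathbb R$ with $\rho_2=1$. Let $\mathcal F$ be the set of functions on the cube that have $Q_1$-mean zero and are $(1/d_1)$-Lipschitz for $\|\cdot\|_1$.

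This set is compact in the sup norm, so it is a continuous image of the Cantor set. It is also convex, so linear interpolation gives a continuous surjection $\tau\mapsto f_\tau$ from $[0,1]$ onto $\mathcal F$. Put $X_0=f_{U_2}(U_1)$, clipping both arguments to their domains.

Under any product distribution, $\mathbb E[X_0]\ge-W_1(\nu_1,Q_1)/d_1$. Hence $L_1=L=0$.

In the local problem take $u_1^l=V_1^l$ and $u_2^l=\tau$, where $\tau$ minimizes $\hat Q_1f_\tau$. The multiplier terms are nonpositive. By Kantorovich–Rubinstein duality, $D_k\le-\mathbb E\,W_1(\hat Q_1,Q_1)/d_1$.

Finally, $k$ balls whose radius is a small multiple of $k^{-1/d_1}$ cover at most half of the cube. Thus $W_1(\hat Q_1,Q_1)$ is at least a constant multiple of $k^{-1/d_1}$. ■

**Proof of Theorem 4.1.** The error from the baseline draws is bounded by (S.2.5). For the error from the data, define
$$K_{\nu,\lambda,\theta}(z,p)=\max_{\|\alpha\|_\infty\le\Lambda}\Big\{\langle\alpha,p\rangle+\int h(z,u;\alpha,\lambda)\,\nu(du)\Big\}.$$
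Maximizing over $a(\cdot,z)$ separately for each $z$ shows that the supremum in (2.4) equals $\sup_{\|\lambda\|_\infty\le\Lambda}\mathbb E\,K_{\nu,\lambda,\theta}(Z,p(Z))$. Each $K$ is $\Lambda$-Lipschitz in $p$ for $\|\cdot\|_1$, which accounts for the first-stage term.

It remains to bound the empirical process indexed by these functions. Put $s=(z,\alpha,\lambda,\theta,\Lambda)$ and
$$F(s)=\int\Big(\frac12-\frac{h(z,u;\alpha,\lambda)}B\Big)\nu(du).$$
This is a mixture of the indicators of the semialgebraic sets $\{s:1/2-h/B>\tau\}$, where $u\sim\nu$ and $\tau$ is uniform on $[0,1]$.

Let $\gamma$ equal $-\langle\alpha,p\rangle/B$ when $\|\alpha\|_\infty\le\Lambda$ and the other coordinates of $s$ take their prescribed values, and let it equal $+\infty$ otherwise. Then $1/2-K/B=\inf_s(F+\gamma)$. Lemma S.2.4, applied to the observations $(Z_i,p(Z_i))$, bounds the expected uniform error by $C\Lambda n^{-1/2}$. This proves the first claim.

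Now suppose the joint graph is closed. By Fatou's lemma, each $H_{a,\lambda}$ is lower semicontinuous in $(u,\theta)$. The expression in braces in (2.4) is therefore lower semicontinuous in $(\theta,\nu)$. Its sublevel sets are compact, since $\Theta$ is compact and the penalties confine the $\nu_j$ to Wasserstein balls.

Thus $L_\Lambda$ is lower semicontinuous in $\theta$. For $t<\varphi_{\ell b}$, the open sets $\{\theta:L_\Lambda(\theta)>t\}$ increase to $\Theta$. By compactness, one of them equals $\Theta$. ■

**Proof of Corollary 4.1.** Project $(e_{Y_i})_{i\le n}$ on the convex hull of the finitely many vectors $(e_{g(Z_i,s)})_{i\le n}$, and call the result $(\hat p(Z_i))_{i\le n}$. Since $S$ is independent of $Z$, the hull contains $(p(Z_i))_{i\le n}$ almost surely. The least squares inequality gives
$$\frac1n\sum_i\|\hat p(Z_i)-p(Z_i)\|_2^2\le4\sup_s\Big|\frac1n\sum_i\big\langle e_{Y_i}-p(Z_i),\,e_{g(Z_i,s)}\big\rangle\Big|.$$
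The summands have mean zero and form a bounded semialgebraic family of functions of $(Y,Z,p(Z))$. By (B6)(a) and (B4), the right side has expectation at most $Cn^{-1/2}$. The first-stage term in Theorem 4.1 is then at most $C\Lambda n^{-1/4}$, and both claims follow from that theorem. ■

### S.2.2 Proofs of Supporting Results

**Lemma S.2.1.** *Suppose Assumption 2.1 holds, fix $\theta$, and let $\nu$ be a distribution on $\mathbb R^d$ with $\nu\omega<\infty$. Let $J(\nu)$ be the infimum of $\mathbb E[X_0]$ subject to (2.1), $(Y,Z)\sim P$ and $(Z,U)\sim P_Z\otimes\nu$. If $J(\nu)>t$, there are $(a,\lambda)$ and a continuous function $g\le H_{a,\lambda}$ such that $g/(1+\omega)$ is bounded and $\nu g>t$.*

**Proof.** Let $\mathcal C$ be the set of distributions that satisfy these constraints, except possibly $\mathbb E[X_1]=0$. It is convex and weakly closed. The bound on $X$ makes $\mathcal C$ tight and makes $X$ uniformly integrable over $\mathcal C$. Thus $\{\mathbb E[X]\}$ is a compact convex set. By (B1), some $\lambda$ satisfies
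$$\inf_{\mathcal C}\mathbb E[X_0+\langle\lambda,X_1\rangle]>t.$$
If $\mathcal C$ is empty, take $\lambda=0$.

Define a cost between $(y,z)$ and $(z',u)$ by
$$\gamma=\min\{x_0+\langle\lambda,x_1\rangle:(y,x)\in\mathcal X(z,u,\theta)\}\quad\text{if }z=z',$$
with $\gamma=+\infty$ if $z\ne z'$ or if the set is empty. This cost is lower semicontinuous, since the graph is closed and $x$ is locally bounded.

By measurable selection of a minimizer, any finite-cost coupling of $P$ and $P_Z\otimes\nu$ gives an element of $\mathcal C$ with the same value. The optimal transport cost therefore exceeds $t$.

With $\kappa=1+\|\lambda\|_1$, the cost $\gamma+\kappa b+\kappa\omega$ is nonnegative. By (B2), there are bounded continuous $a_0$ and $f_0$ such that $a=a_0-\kappa b$ and $f=f_0-\kappa\omega$ satisfy
$$a(y,z)+f(z',u)\le\gamma,\qquad Pa+(P_Z\otimes\nu)f>t.$$
Taking $z'=z$ gives $f(z,u)\le h(z,u;a,\lambda)$. The function $g(u)=Pa+\int f(z,u)\,P_Z(dz)$ has the required properties. ■

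**Lemma S.2.2.** *Suppose Assumptions 2.1 and 2.2 hold, and let $t<L(\theta)$. There are multipliers $\eta_1,\dots,\eta_N$, bounded continuous functions $G_l\le\mathcal L_{\eta_l}+\zeta$, and $\delta>0$ with the following property. If the second marginals of $\pi\in\Pi$ are within Prokhorov distance $\delta$ of the baselines, then $\max_l\pi^\otimes G_l>t$.*

**Proof.** Call a bounded continuous function a *certificate* if it is at most $\mathcal L_\eta+\zeta$ for some multiplier $\eta$. Since $\omega(u)=o(\|u\|^q)$, for every $\epsilon>0$ there is a constant $C_\epsilon$ with
$$\omega(u)\le\epsilon\big(c(u,v)+\|v\|_q^q\big)+C_\epsilon. \tag{S.2.6}$$
The multiplier with $a=-b$, $\lambda=0$ and all $\mu_j=1$ satisfies $\mathcal L_\eta+\zeta\ge F_0$, where
$$F_0=-Pb-\omega(u)+\sum_j\big(c(u_j,v_j)-\rho_j^q\big)+\zeta(v).$$
By (S.2.6), $F_0$ is bounded below and has compact sublevel sets.

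We first show that each $\pi\in\Pi(Q)$ has a certificate $G$ with $\pi^\otimes G>t$. There are two cases.

- Suppose $\pi_jc>\rho_j^q$ for some $j$. Put $F=F_0+R\,(c(u_j,v_j)-\rho_j^q)$. Then $\pi^\otimes F>t$ for large $R$.
- Otherwise the first marginal $\nu$ of $\pi^\otimes$ is structured and satisfies the Wasserstein constraints, so $J(\nu)\ge L(\theta)>t$. Take $g$ from Lemma S.2.1 and put $F=g+\epsilon\sum_j(c(u_j,v_j)-\rho_j^q)+\zeta$. Then $\pi^\otimes F>t$ for small $\epsilon>0$.

In both cases $F$ is continuous, is bounded below by (S.2.6), and is dominated by some $\mathcal L_\eta+\zeta$. Truncating $F$ at a sufficiently high level gives $G$.

The open sets $\{\pi:\pi^\otimes G>t\}$ thus cover $\Pi(Q)$. Since $\Pi$ is separable and metrizable, countably many of them suffice. List the corresponding certificates, together with $\min\{F_0,R\}$ for all integers $R\ge1$, as $G_1,G_2,\dots$

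If the lemma failed, there would be tuples $\pi^N$ whose second marginals converge to the baselines and which satisfy $(\pi^N)^\otimes G_l\le t$ for $l\le N$. For large integers $R$,
$$\limsup_N(\pi^N)^\otimes\{F_0\ge R\}\le\frac{t-\inf F_0}{R-\inf F_0}.$$
The sequence is therefore tight. A limit point lies in $\Pi(Q)$ and satisfies $\pi^\otimes G_l\le t$ for every $l$, which is a contradiction. ■

**Lemma S.2.3.** *Cut a uniformly random permutation of the rows into disjoint tuples $\mathbf i_1,\dots,\mathbf i_M$, discarding any leftover rows. Let $\eta_s$ be a uniformly bounded multiplier that is a Borel function of the rows in $\mathbf i_1,\dots,\mathbf i_{s-1}$, with $\mathcal L_{\eta_s}>-\infty$. Then*
$$\eta_{\mathbf i}=\frac1M\sum_{s=1}^M\mathbb E[\eta_s\mid\mathbf i_s=\mathbf i]$$
*is a leave-out rule, and for every array*
$$\frac1{|I_k|}\sum_{\mathbf i}\mathcal L_{\eta_{\mathbf i}}(u^{\mathbf i},V^{\mathbf i})\ge\mathbb E\,\frac1M\sum_{s=1}^M\mathcal L_{\eta_s}(u^{\mathbf i_s},V^{\mathbf i_s}).$$
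*All expectations are over the permutation.*

**Proof.** On the event $\mathbf i_s=\mathbf i$, the earlier tuples avoid $\mathbf i$. Thus $\eta_{\mathbf i}$ is a finite average of functions of the rows outside $\mathbf i$. The inequality follows from concavity of $\mathcal L_\eta$ in $\eta$, since each $\mathbf i_s$ is uniform on $I_k$. ■

**Lemma S.2.4.** *Let $\{A_t\}$ be a semialgebraic family of subsets of $\mathbb R^e$. Let $\gamma(s,\xi,\beta)$ be a semialgebraic function with values in $\mathbb R\cup\{+\infty\}$ and $|\inf_s\gamma(s,\xi,\beta)|\le1$. Let $\Psi$ be the class of functions*
$$\psi(\xi)=\inf_s\{F(s)+\gamma(s,\xi,\beta)\},\qquad F(s)=\int1\{s\in A_t\}\,\varpi(dt),$$
*as $\beta$ and the probability measure $\varpi$ vary. For any distribution $R$ of $\xi$, with empirical distribution $\hat R_n$,*
$$\mathbb E\sup_{\psi\in\Psi}|\hat R_n\psi-R\psi|\le Cn^{-1/2},$$
*where $C$ depends only on the family and on $\gamma$.*

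**Proof.** Let $\Psi_N$ be the subclass in which $F=N^{-1}\sum_{i\le N}1_{A_{t_i}}$. All the functions are bounded by $2$. Changing $F$ uniformly by at most $\epsilon$ changes $\psi$ by at most $\epsilon$.

*Step 1: sparse mixtures suffice.* By (B6)(a), the sets $\{t:s\in A_t\}$, indexed by $s$, induce at most $Cm^D$ subsets on any $m$ points, where $D=\max\{e,2\}$. They therefore form a VC class. By (B4), every $F$ is a uniform limit of finite averages of indicators.

Apply (B5) to the index set of such an average. With $\kappa=1/(D+1)$, every $\psi\in\Psi$ is then uniformly within $\epsilon$ of $\Psi_N$ for some
$$N\le N_\epsilon=C\epsilon^{-2+\kappa}.$$
In particular, the supremum in the lemma may be taken over $\bigcup_N\Psi_N$. This is a countable union of jointly Borel families with Euclidean parameters. The suprema needed in (B4) are therefore universally measurable.

*Step 2: the VC dimension of $\Psi_N$.* The inequality $\psi(\xi)<\tau$ holds exactly when there are $s\in\mathbb R^e$ and $l\in\{0,\dots,N\}$ such that

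- $s$ lies in exactly $l$ of the sets $A_{t_1},\dots,A_{t_N}$, and
- $\gamma(s,\xi,\beta)<\tau-l/N$.

For given $s$, this is a Boolean combination of sign conditions on $O(N)$ polynomials of bounded degree. The number $e$ of quantified real variables does not grow with $N$. Thus (B6)(b) eliminates $s$ using at most $CN^{2^e}$ polynomials of bounded degree.

Fix $m$ points $(\xi_i,\tau_i)$. Substitution gives at most $CmN^{2^e}$ polynomials in the $O(N)$ real parameters $(\beta,t_1,\dots,t_N)$. On each connected component of each of their sign patterns, the truth values of all the inequalities $\psi(\xi_i)<\tau_i$ are constant.

By (B6)(a), at most $(CmN)^{CN}$ subsets of the points can be picked out. Shattering requires $2^m\le(CmN)^{CN}$, so the VC dimension is at most $CN\log(2N)$.

*Step 3: the entropy integral.* Cover each $\Psi_N$ with $N\le N_\epsilon$ at radius $\epsilon$ using (B4)(a). By Step 1, the union of these covers is a cover of $\Psi$ at radius $2\epsilon$. Hence
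$$\mathcal H(2\epsilon)\le C\epsilon^{-2+\kappa}\log^2(4/\epsilon),\qquad0<\epsilon<1.$$
Since $\kappa>0$, the square root of this bound is integrable at zero. The result follows from (B4)(b). ■
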